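\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\jet}{\mathsf{D}}
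\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\MSD}{\operatorname{MSD}}

\title{Graph topology inference with derivative atoms in RKHS:\\ a representer theorem of optimal size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear interactions in a network can be inferred by kernel regression with a penalty on partial derivatives. The representer theorem of Moscu, Borsoi, Richard and Bermudez expands the solution on all $i$ samples, each contributing a kernel function and its $d$ derivatives. This paper determines how many centers are needed for a given accuracy. Let $n(t)$ count the eigenvalues of the kernel covariance operator that are at least $e^{-2t}$. For every $\tau>0$, a greedy rule with about $(1+\tau)n(t)/(d+1)$ centers reproduces the solution within $e^{-t+o(t)}$ in RKHS norm. With $(1-\tau)n(t)/(d+1)$ centers, every rule based on the inputs has worst-case error at least of order $e^{-t}$. Compared with spectral bounds that credit one dimension to each center, the gain is the full factor $d+1$. The result covers the Gaussian and inverse multiquadric kernels, and input laws beyond the Gaussian one. In the Gaussian case, accuracy $i^{-\beta}$ with $\beta<1/2$ takes an explicit constant times $(\log i)^d$ of the samples, and the constant is sharp. An online algorithm on the same dictionary is shown to approach the infinite-dimensional optimum in the mean square sense.
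\end{abstract}

\begin{IEEEkeywords}
representer theorem, kernel dictionary, nonlinear topology inference, partial derivative sparsity
\end{IEEEkeywords}

\section{Introduction}

Brain regions, genes and the buses of a power grid influence one another through links that are seldom observed and often nonlinear. One way to find these links is to regress the signal of each node on the other signals in a reproducing kernel Hilbert space (RKHS), and to read the edges from the partial derivatives of the fitted function. Moscu, Borsoi, Richard and Bermudez \cite{moscu} follow this approach. Their Theorem~1 states that, with $i$ samples in dimension $d$, the fitted function is a combination of $(d+1)i$ atoms: the kernel functions centered at the samples and their first derivatives.

This expansion grows with every sample. It is therefore replaced in \cite{moscu} by an expansion on a small dictionary, and the subsequent analysis refers to the optimum within that dictionary. The distance to the solution of the original problem is not estimated. The present paper bounds this distance, finds the asymptotically smallest number of centers that makes it small, and gives a rule that selects them. The main point is that derivative atoms are fully efficient: $M$ well-chosen centers do essentially as well as the best subspace of dimension $(d+1)M$.

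\subsection{Prior works}

The derivative penalty and its representer theorem originate with Rosasco et al.\ \cite{rosasco} and rest on the derivative-reproducing property \cite{zhou}. Structured penalties are treated in \cite{gregorova}, and lagged graph signals in \cite{moscu}. All these expansions use every sample. The dictionaries in \cite{moscu} come from the coherence criterion \cite{richard} or from a grid.

Without derivatives, the size of a dictionary is well understood in terms of the eigenvalues $\nu_k$ of the covariance operator. Nystr\"om regression is analyzed in \cite{rudi}. Determinantal sampling of $M$ centers leaves a mean square residual of at most $(M+1)\sum_{k>M}\nu_k$ \cite{belabbas,burt}. From this, Burt, Rasmussen and van der Wilk \cite{burt} deduce that $O((\log i)^d)$ centers suffice for Gaussian process regression with a Gaussian kernel and Gaussian inputs. This is the closest earlier result. Sharp comparisons between function values and arbitrary linear functionals are given in \cite{dku} and surveyed in \cite{ku}. Such selection methods can be applied to derivative atoms one at a time. Each selected atom may then sit at a different center, so they do not show that derivatives save centers.

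With derivatives, \cite{adcocksui} obtains recovery in a stronger norm from gradient samples, \cite{agh} gives sufficient gap conditions for band-limited functions, and \cite{filipovic} proves a best-approximation property of Nystr\"om spaces for operator equations. The Alexander--Hirschowitz theorem \cite{ah} says that, with a few exceptions, values and gradients at generic points impose the expected number of conditions on polynomials. It concerns ranks and gives no stability estimate. We know of no earlier error bound for a prescribed or input-driven dictionary in several variables that gains the factor $d+1$.

Several tools below are borrowed. The selection rule is a weighted block form of the $P$-greedy method \cite{pgreedy}, and the comparison of two bounds on a determinant follows \cite{dpw}. Counting dimensions by local traces is Landau's method \cite{landau}. The use of least monomials in a Wronskian is classical \cite{bostan} and is close to the tropical argument of \cite{draisma}. The new step is Lemma~\ref{lem:block}: any subspace carrying a fixed fraction of the relevant spectrum has a point at which all its derivative functionals are quantitatively independent.

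\subsection{Notations and definitions}

Vectors and matrices are in boldface, except for multi-indices. The norm and inner product of the RKHS $\cH$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Those of $L^2(\rho)$ carry the subscript $\rho$, the Lebesgue $L^2$ norm is $\|\cdot\|_2$, and the Euclidean norm is $|\cdot|$. For a multi-index, $|\alpha|$ is its order. For a finite-dimensional subspace $\cV\subset\cH$, we write $P$ for the orthogonal projector on $\cV$, and $Q=I-P$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Paper outline}

Section~\ref{s:problem} states the problem and a stable form of the representer theorem. Section~\ref{s:algo} gives the selection rule and the online update. Section~\ref{s:analysis} contains the main result, Theorem~\ref{th:main}, its converse and the mean square analysis. Section~\ref{s:gauss} evaluates the optimal size in the Gaussian case, and Section~\ref{s:conclusion} concludes. The theorems are proved in the appendices.

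\section{Local problem formulation}\label{s:problem}

Consider a graph with nodes $0,\dots,N$, and look for the edges entering node $0$. At time $p$, its signal is $y_0(p)$. The current and lagged signals of the other nodes form a vector $\by(p)\in\R^d$. Node $m$ owns the coordinates in $\cI_m$, where $\cI_1,\dots,\cI_N$ partition $\{1,\dots,d\}$. The batch cost of \cite{moscu} is
\begin{equation}\label{eq:cost}
J_i(f)=\frac1{2i}\sum_{p=1}^i\big[y_0(p)-f(\by(p))\big]^2+\eta\sum_{m=1}^N\Delta_{m,i}(f)+\psi(\|f\|),
\qquad
\Delta_{m,i}^2(f)=\frac1i\sum_{p=1}^i\sum_{j\in\cI_m}\big[\partial_jf(\by(p))\big]^2,
\end{equation}
with $\eta\ge0$ and $\psi$ nondecreasing. We have absorbed a factor $\eta$ into $\psi$. A minimizer over $\cH$ is denoted by $f_i^*$.

Let the kernel $\kappa$ be $2r$ times continuously differentiable, with $r\ge1$. For $|\alpha|\le r$, the atom $\kappa^\alpha_{\by}=\partial^\alpha_{\by}\kappa(\cdot,\by)$ belongs to $\cH$, and $\langle f,\kappa^\alpha_{\by}\rangle=\partial^\alpha f(\by)$ \cite{zhou}. We write $\kappa_{\by}$ and $\partial_j\kappa_{\by}$ for the atoms of order zero and one. A dictionary with centers $\bc_1,\dots,\bc_M$ spans
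\begin{equation}\label{eq:V}
\cV=\operatorname{span}\{\kappa^\alpha_{\bc_p}:\ p\le M,\ |\alpha|\le r\},
\qquad \dim\cV\le KM,\qquad K=\binom{d+r}{r}.
\end{equation}
The setting of \cite{moscu} is $r=1$, $K=d+1$. Higher orders require no change in the proofs. Define
\begin{equation}\label{eq:delta}
\delta_i^2=\frac1i\sum_{p=1}^i\sum_{|\alpha|\le1}\|Q\kappa^\alpha_{\by(p)}\|^2,
\qquad
\Gamma_i^2=\frac1i\sum_{p=1}^iy_0^2(p)+N\eta^2 .
\end{equation}

\begin{theorem}\label{th:stable}
Let the data and the subspace $\cV$ be arbitrary.
\begin{enumerate}
\item[(a)] For every minimizer $f_i^*$, the distance $u=\|Qf_i^*\|$ to $\cV$ satisfies
\[
\psi(\|f_i^*\|)-\psi\Big(\sqrt{\|f_i^*\|^2-u^2}\Big)\le\Gamma_i\delta_iu+\tfrac12\delta_i^2u^2 .
\]
\item[(b)] If $\psi(s)=\lambda s^2/2$ with $\lambda>0$, the minimizer $f_{i,\cV}$ of $J_i$ over $\cV$ satisfies $\|f_{i,\cV}-f_i^*\|\le\Gamma_i\delta_i/\lambda$.
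\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{a:stable}.
\end{proof}

If all samples are centers, then $\delta_i=0$, and (a) forces $u=0$ for strictly increasing $\psi$. This is Theorem~1 of \cite{moscu}. The remaining task is to make $\delta_i$ small with as few centers as possible. From now on $\psi(s)=\lambda s^2/2$, although the bounds on $\delta_i$ do not involve $\psi$.

\section{Dictionary selection and an online algorithm}\label{s:algo}

Given the current dictionary, the residual Gram matrix at $\by$ is the $K\times K$ matrix
\[
\bG(\by)=\big[\langle Q\kappa^\alpha_{\by},Q\kappa^{\alpha'}_{\by}\rangle\big]_{|\alpha|,|\alpha'|\le r}.
\]
It is a Schur complement of a matrix of kernel derivatives. Take a candidate set $\cY\subset\R^d$ and a positive weight $w$ on $\cY$. Start from the empty dictionary, and update $\bG$ after each of the following steps.
\begin{enumerate}
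\item \emph{Determinant steps.} Repeat $M_1$ times: add a maximizer of $\det\{w(\by)\bG(\by)\}$ over $\cY$.
\item \emph{Trace steps.} Repeat $M_2$ times: add a maximizer of $w(\by)\tr\bG(\by)$ over $\cY$.
\end{enumerate}
The first phase looks for centers whose $K$ atoms are all useful. The second, shorter phase removes the directions that were missed. We use two versions.
\begin{itemize}
\item The \emph{a priori rule} takes $\cY=\R^d$ and $w=\rho$, the input density. Under the assumptions below, $\rho\bG$ is continuous and vanishes at infinity, so the maxima exist.
\item The \emph{sample rule} takes $\cY=\{\by(1),\dots,\by(i)\}$. The weight $w(\by)$ is the fraction of the samples in the cell of the integer grid that contains $\by$. This version needs no knowledge of $\rho$. As a block pivoted Cholesky factorization, it takes $O(K^3M^2i)$ operations, where $M=M_1+M_2$.
\end{itemize}

For online estimation, fix a dictionary and stack an orthonormal basis of $\cV$ into a vector $\bs(\cdot)$, in the spirit of \cite{takizawa}. Let $\hat\bR_m(i)$ be the average over $p\le i$ of $\sum_{j\in\cI_m}\partial_j\bs(\by(p))\,\partial_j\bs^\top(\by(p))$. With $\hat f_i=\bg^\top(i)\bs$, $\bg(1)=\boldsymbol0$ and $0/0=0$, the update is
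\begin{equation}\label{eq:update}
\bg(i+1)=(1-\mu_i\lambda)\bg(i)+\mu_i\bs(\by(i))\big[y_0(i)-\hat f_i(\by(i))\big]
-\mu_i\eta\sum_{m=1}^N\frac{\hat\bR_m(i)\bg(i)}{\sqrt{\bg^\top(i)\hat\bR_m(i)\bg(i)}} .
\end{equation}
This is the subgradient update of \cite{moscu} with three changes: the coordinates are orthonormal, the term $\psi$ is kept, and the covariance estimate has no forgetting factor.

\section{Theoretical analysis}\label{s:analysis}

\subsection{Assumptions}

The following two assumptions hold in the rest of the paper.
\begin{enumerate}
\item[\textsf{A1)}] We have $\kappa(\by,\by')=\int e^{\mathrm j\bxi^\top(\by-\by')}S(\bxi)\,d\bxi$, where $S$ is an even probability density. For some $0<a\le2$, it satisfies $S(\bxi)\ge ce^{-C|\bxi|^a}$ and $\int e^{c|\bxi|^a}S(\bxi)\,d\bxi<\infty$.
\item[\textsf{A2)}] Each $\by(p)$ has the same positive $C^2$ density $\rho$, with $\rho(\by)\le Ce^{-c|\by|^2}$ and $-L\bI\preceq\nabla^2\log\rho\preceq L\bI$ for some $L>0$.
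\end{enumerate}
Assumption \textsf{A1} holds for the Gaussian kernel with $a=2$. It holds with $a=1$ for the inverse multiquadric and rational quadratic kernels \cite[Ch.~6]{wendland}. Assumption \textsf{A2} holds for a nondegenerate Gaussian vector, and for its sum with any independent bounded vector. The analysis of \cite{moscu} assumes a Gaussian kernel and Gaussian inputs.

The operator $T=\E\{\kappa_{\by}\otimes\kappa_{\by}\}$ satisfies $\langle f,Tf\rangle=\|f\|_\rho^2$. It is injective and has unit trace. Let $e_1,e_2,\dots$ be an orthonormal eigenbasis of $\cH$, with eigenvalues $\nu_1\ge\nu_2\ge\dots>0$. Define
\[
n(t)=\#\{k:\nu_k\ge e^{-2t}\},\qquad
\delta^2=\int\sum_{|\alpha|\le1}\|Q\kappa^\alpha_{\by}\|^2\rho(\by)\,d\by .
\]

\subsection{Relating the error in the topology to the error in norm}

An edge from node $m$ is declared when $\Delta_{m,i}$ exceeds a threshold. By \textsf{A1}, $\kappa_1^2=\sum_j\|\partial_j\kappa_{\by}\|^2$ does not depend on $\by$, and
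\[
|\Delta_{m,i}(f)-\Delta_{m,i}(f')|\le\Delta_{m,i}(f-f')\le\kappa_1\|f-f'\| .
\]
Hence $f_{i,\cV}$ and $f_i^*$ agree on every edge whose statistic is farther than $\kappa_1\Gamma_i\delta_i/\lambda$ from the threshold. It is thus enough to study errors in the norm of $\cH$.

\subsection{A representer theorem of optimal size}

\begin{theorem}\label{th:main}
Fix $\tau>0$ and run the selection rule with $M_1=\lceil n(t)/K\rceil$ and $M_2=\lceil\tau n(t)/K\rceil$.
\begin{enumerate}
\item[(a)] The a priori rule gives $\delta\le e^{-t+o(t)}$ as $t\to\infty$. Consequently, for every $i$, all responses and any dependence between the samples,
\[
\E\|f_{i,\cV}-f_i^*\|\le\lambda^{-1}\big(\E\,\Gamma_i^2\big)^{1/2}\,e^{-t+o(t)} .
\]
\item[(b)] Let the inputs be independent, and let $t=\beta\log i$ with $0<\beta\le1/2$ fixed. With probability tending to one as $i\to\infty$, the sample rule gives $\delta_i\le i^{-\beta+o(1)}$. On this event, simultaneously for all responses and all $\eta,\lambda$,
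\[
\|f_{i,\cV}-f_i^*\|\le\lambda^{-1}\Gamma_i\,i^{-\beta+o(1)} .
\]
\end{enumerate}
The $o(\cdot)$ terms depend only on $\kappa,\rho,r,\tau$ and $\beta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

The converse holds for every rule that does not look at the responses. This includes grids, the coherence criterion and Nystr\"om sampling.

\begin{theorem}\label{th:lower}
Fix $\eta\ge0$, $\lambda>0$ and $\tau\in(0,1)$. There are constants $Y,C$ such that the following holds for all large $t$ and all $i\ge Ce^{2t}$. Let the inputs be independent. Let $\cV$ be chosen from them, possibly at random, with $\dim\cV\le(1-\tau)n(t)$. Then there is a function $g$ with $\|g\|_\rho\le Y$ such that, for $y_0(p)=g(\by(p))+\varrho(p)$,
\[
\Pr\Big\{\min_{f\in\cV}\|f-f_i^*\|\ge\sqrt{\tau/8}\;e^{-t}\Big\}\ge\tau/8 .
\]
Here $\varrho$ is any i.i.d.\ centered noise of variance at most one, independent of the inputs. In particular, the bound applies to dictionaries with at most $(1-\tau)n(t)/K$ centers.
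\end{theorem}
\begin{proof}
See Appendix~\ref{a:lower}.
\end{proof}

Theorem~\ref{th:main} is therefore optimal, up to a factor arbitrarily close to one in the number of centers and a factor $1+o(1)$ in the exponent of the error.

\subsection{Mean square error analysis}

Let $f^\circ$ minimize over the whole of $\cH$ the population cost
\begin{equation}\label{eq:pop}
\tfrac12\E\{[y_0-f(\by)]^2\}+\eta\sum_{m=1}^N\Delta_m(f)+\tfrac\lambda2\|f\|^2,
\qquad \Delta_m^2(f)=\sum_{j\in\cI_m}\|\partial_jf\|_\rho^2,
\end{equation}
and let $\MSD(i)=\E\|\hat f_i-f^\circ\|^2$.

\begin{theorem}\label{th:online}
Let the pairs $(\by(p),y_0(p))$ be i.i.d., with $\E\{y_0^2\}<\infty$ and $f^\circ\ne0$. There is a constant $C$, independent of the dictionary, with the following properties.
\begin{enumerate}
\item[(a)] A constant step size $0<\mu\le\lambda/[4(1+\lambda)^2]$ gives $\limsup_i\MSD(i)\le C(\mu+\delta^2)$.
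\item[(b)] The step sizes $\mu_i=2/[\lambda(i+i_0)]$, with $i_0=8(1+\lambda)^2/\lambda^2$, give $\MSD(i)\le C(1/i+\delta^2)$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{a:online}.
\end{proof}

The model of \cite{moscu} replaces $\hat\bR_m(i)$ by its mean and approximates expectations of ratios. Theorem~\ref{th:online} uses no approximation, and its target does not depend on the dictionary. With the a priori rule, the floor $\delta^2$ is at most $e^{-2t+o(t)}$.

\section{The Gaussian case}\label{s:gauss}

Take $r=1$ and $\kappa(\by,\by')=\exp(-|\by-\by'|^2/2\sigma^2)$. Let the inputs be centered Gaussian, with covariance eigenvalues $\varsigma_1^2,\dots,\varsigma_d^2>0$. The eigenvalues of $T$ are then $\nu_1\exp(-2\sum_j\theta_jk_j)$, for $k\in\{0,1,\dots\}^d$, where $\theta_j=\operatorname{arsinh}(\sigma/2\varsigma_j)$. The eigenfunctions are $e_1$ times products of scaled Hermite polynomials of degrees $k_j$ along the principal axes \cite[Sec.~4.3.1]{rw}. Counting lattice points in a simplex gives
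\begin{equation}\label{eq:Mstar}
\frac{n(t)}{d+1}\sim M^\star(t)=\frac{t^d}{(d+1)!\,\prod_{j=1}^d\operatorname{arsinh}(\sigma/2\varsigma_j)} .
\end{equation}

\begin{corollary}
Let the data be i.i.d.\ with $\E\{y_0^2\}<\infty$, and fix $0<\beta<1/2$ and $\tau\in(0,1)$. The sample rule achieves $\|f_{i,\cV}-f_i^*\|\le i^{-\beta}$, with probability tending to one, using at most $(1+\tau)M^\star(\beta\log i)$ of the $i$ samples. For large $i$, every input-based rule with at most $(1-\tau)M^\star(\beta\log i)$ centers misses this accuracy, with probability bounded away from zero, for some model of Theorem~\ref{th:lower}.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{th:main}(b) and~\ref{th:lower}, with $\tau/2$ in place of $\tau$, at $t=(1+\tau')\beta\log i$ and $t=(1-\tau')\beta\log i$ respectively. For small $\tau'>0$, the size requirements follow from \eqref{eq:Mstar}. Finally, $\Gamma_i$ is bounded in probability.
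\end{proof}

In the same way, an a priori dictionary with $(1+\tau)M^\star(\frac12\log i_{\max})$ centers gives $\MSD(i)\le C/i$ up to a large horizon $i_{\max}$.

For comparison, the determinantal bound of \cite{burt} reaches $e^{-2t}$ only with $(1+o(1))(d+1)M^\star(t)$ centers. Product grids do much worse in high dimension. Suppose all $\theta_j$ equal $\theta$, and take a grid with values $z_1,\dots,z_q$ on each axis. The function $e_1(\by)\prod_{l}([\by]_1-z_l)^2$ is orthogonal to $\cV$ and combines eigenfunctions of degree at most $2q$. Hence $\delta^2\ge\nu_1e^{-4q\theta}$. To reach $\delta\le e^{-t}$, the grid thus needs at least $(1-o(1))\,2^{-d}(d+1)!\,M^\star(t)$ centers.

\section{Conclusion}\label{s:conclusion}

The representer expansion of the derivative-penalized problem can be cut from $i$ centers to about $n(t)/(d+1)$ at accuracy $e^{-t+o(t)}$. A greedy rule finds these centers, and no input-based rule does essentially better. With atoms of order up to $r$, the divisor becomes $\binom{d+r}{r}$. These results are asymptotic at fixed $d$, and the $o(t)$ term is not explicit because Lemma~\ref{lem:local} uses compactness. Theorems~\ref{th:main} and~\ref{th:lower} do not cover kernels of finite smoothness or rules that use the responses.

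\appendices

\section{Proof of Theorem~\ref{th:stable}}\label{a:stable}

Let $Y_i^2=\frac1i\sum_py_0^2(p)$. If $J_i(f)\le J_i(0)$, the root mean square fitting error of $f$ is at most $Y_i$. This applies to $f_i^*$ and to $f_{i,\cV}$.

(a) Let $u_0$ be the root mean square of $Qf_i^*$ on the samples, and $u_m=\Delta_{m,i}(Qf_i^*)$. Since $\partial^\alpha(Qf_i^*)(\by)=\langle Qf_i^*,Q\kappa^\alpha_{\by}\rangle$, we have $\sum_{m=0}^Nu_m^2\le\delta_i^2u^2$. Replacing $f_i^*$ by $Pf_i^*$ increases the first two terms of \eqref{eq:cost} by at most
\[
Y_iu_0+\tfrac12u_0^2+\eta\sum_{m=1}^Nu_m\le\Gamma_i\delta_iu+\tfrac12\delta_i^2u^2 .
\]
The claim follows from $J_i(f_i^*)\le J_i(Pf_i^*)$.

(b) The cost is convex and continuous, so it has a subgradient $g$ at $f_{i,\cV}$ with $Pg=0$. By the sum and chain rules,
\[
g=\lambda f_{i,\cV}+\frac1i\sum_{p}\sum_{|\alpha|\le1}b_{p,\alpha}\kappa^\alpha_{\by(p)},
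\qquad \frac1i\sum_{p,\alpha}b_{p,\alpha}^2\le Y_i^2+N\eta^2 .
\]
The Cauchy--Schwarz inequality gives $\|g\|=\|Qg\|\le\Gamma_i\delta_i$. Strong convexity gives $\lambda\|f_{i,\cV}-f_i^*\|\le\|g\|$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{a:main}

In this appendix, $t$ is large and $c,C$ depend only on $\kappa,\rho,r$. Write $\jet f(\by)=(\partial^\alpha f(\by))_{|\alpha|\le r}\in\R^K$. Set
\[
R=C_1\sqrt t,\qquad \Omega=C_2t^{1/a},\qquad d_*=d/2+d/a .
\]
We choose $C_1$ so that $\rho\le e^{-2t}$ outside the ball $|\by|\le R$, and $\int_{|\by|>R}\rho\le e^{-2t}$. The constant $C_2$ is chosen below. By \textsf{A2}, $|\nabla\log\rho(\by)|\le C(1+|\by|)$ and $\rho(\by)\ge ce^{-C|\by|^2}$. By \textsf{A1}, the elements of $\cH$ are the real functions
\begin{equation}\label{eq:fourier}
f(\by)=\int e^{\mathrm j\bxi^\top\by}u(\bxi)S(\bxi)\,d\bxi,\qquad \|f\|^2=\int|u|^2S<\infty .
\end{equation}
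In particular, each derivative of $f$ is bounded by a constant times $\|f\|$.

\subsection{Localization in space and frequency}

For $\bz\in\R^d$, define a positive window $\chi$ by
\[
\chi^2(\by)=\rho(\bz)\exp\Big(\nabla\log\rho(\bz)^\top(\by-\bz)-\tfrac L2|\by-\bz|^2\Big).
\]
Taylor's formula gives
\begin{equation}\label{eq:window}
\rho(\by)e^{-L|\by-\bz|^2}\le\chi^2(\by)\le\rho(\by).
\end{equation}
Thus $\chi$ is a translate of $e^{-L|\by|^2/4}$ multiplied by a number at most $\sup\sqrt\rho$. Its Fourier transform satisfies $|\hat\chi(\bxi)|\le Ce^{-|\bxi|^2/L}$, uniformly in $\bz$. By \eqref{eq:fourier},
\[
|\widehat{\chi f}(\bxi)|^2\le\|f\|^2\int|\hat\chi(\bxi-\bxi')|^2S(\bxi')\,d\bxi'\le Ce^{-c|\bxi|^a}\|f\|^2,
\]
where we split the integral at $|\bxi'|=|\bxi|/2$ and used $a\le2$. Let $\Pi$ be the projector of $L^2(\R^d)$ on the frequencies $|\bxi|\le\Omega$. For $C_2$ large enough, Fourier inversion gives
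\begin{equation}\label{eq:high}
|\jet(\chi f-\Pi(\chi f))(\by)|\le e^{-2t}\|f\|\qquad\text{for all }\by,\bz,f .
\end{equation}
Finally, if $|\bz|\le2R$ and $|\by-\bz|\le1$, Leibniz's rule gives
\begin{equation}\label{eq:leibniz}
\jet(\chi f)(\by)=\chi(\by)\,\bU(\by)\,\jet f(\by),
\end{equation}
where $\bU$ and $\bU^{-1}$ have operator norm at most $t^C$. Indeed, $\bU$ is triangular with unit diagonal, and its entries are fixed polynomials in $\nabla\log\chi(\by)=O(\sqrt t)$.

\begin{lemma}\label{lem:basic}
(a) We have $n(t)\ge ct^{d_*}$.

(b) Put $z_k=\max\{1,e^{2t}\nu_k\}$ and $Z=\prod_kz_k$. Any $q$ weighted atoms $e^t\sqrt{\rho(\by)}\,\kappa^\alpha_{\by}$, with arbitrary centers and $|\alpha|\le r$, have Gram determinant at most $t^{Cq}Z$.
\end{lemma}
\begin{proof}
(a) Let $R'=c'\sqrt t$ and $\Omega'=c't^{1/a}$, with $c'$ small. Then $\rho\ge e^{-t/2}$ on $[-R',R']^d$. By \eqref{eq:fourier}, $\|f\|^2\le e^{t/2}\|f\|_2^2$ whenever $f$ has its spectrum in $[-\Omega',\Omega']^d$. In one dimension, the operator that limits time to $[-R',R']$ and frequency to $[-\Omega',\Omega']$ has $(2/\pi+o(1))R'\Omega'$ eigenvalues above $1/2$ \cite{lw}. Tensor products give a space of such band-limited functions, of dimension at least $ct^{d_*}$, with at least a fraction $2^{-d}$ of their energy in $[-R',R']^d$. On this space, $\|f\|_\rho^2\ge2^{-d}e^{-t}\|f\|^2\ge e^{-2t}\|f\|^2$. The min-max principle concludes.

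(b) We first show that
\begin{equation}\label{eq:nik}
\rho(\bz)|\jet f(\bz)|^2\le t^C\big(\|f\|_\rho^2+e^{-2t}\|f\|^2\big).
\end{equation}
For $|\bz|>R$, this follows from $\rho(\bz)\le e^{-2t}$. For $|\bz|\le R$, apply \eqref{eq:high} and \eqref{eq:leibniz} at $\by=\bz$, together with
\[
|\jet\Pi(\chi f)(\bz)|\le C\Omega^{r+d/2}\|\chi f\|_2\le t^C\|f\|_\rho .
\]
With $B=I+e^{2t}T$, inequality \eqref{eq:nik} says that every weighted atom equals $B^{1/2}\varphi$ with $\|\varphi\|^2\le t^C$. By Hadamard's inequality and the min-max principle, the Gram determinant is at most $t^{Cq}\prod_{k\le q}(1+e^{2t}\nu_k)\le(2t^C)^qZ$.
\end{proof}

\subsection{Independence of the derivatives at one point}

Let $\cP$ be the space of real $L^2$ functions with spectrum in the unit ball, and let $s_{\bx}\in\cP$ represent evaluation at $\bx$. Its elements are entire. Every derivative of $F\in\cP$ along unit directions, of any order, is bounded by $\|F\|_2$. For a self-adjoint operator $A$ on $\cP$ with $0\preceq A\preceq I$, put
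\[
\bH_A(\bx)=\big[\langle A\,\partial_{\bx}^\alpha s_{\bx},\partial_{\bx}^{\alpha'}s_{\bx}\rangle_2\big]_{|\alpha|,|\alpha'|\le r},
\qquad \cC_b=[-b/2,b/2]^d .
\]
The matrix $\bH_A$ is bounded and Lipschitz in $\bx$, uniformly in $A$.

\begin{lemma}\label{lem:local}
For every $\epsilon>0$ there are $b\ge1$ and $\omega>0$ with the following property. If $0\preceq A\preceq I$ and $\int_{\cC_b}[\bH_A]_{0,0}\ge\epsilon b^d$, then $\bH_A(\bx)\succeq\omega\bI$ for some $\bx\in\cC_b$.
\end{lemma}
\begin{proof}
Let $q=\lceil e\sqrt d\,b\rceil$, and fix $b$ so large that
\begin{equation}\label{eq:b}
rq^{d-1}+4^{-q}b^d<\epsilon b^d .
\end{equation}
Suppose that no $\omega$ works, and take counterexamples with $\omega\to0$. A subsequence converges in the weak operator topology to some $A$ with $0\preceq A\preceq I$. The matrices converge pointwise and boundedly. Hence $\int_{\cC_b}[\bH_A]_{0,0}\ge\epsilon b^d$, while $\bH_A(\bx)$ is singular for every $\bx\in\cC_b$.

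A null vector $\bv$ of $\bH_A(\bx)$ satisfies $A^{1/2}\sum_\alpha v_\alpha\partial^\alpha_{\bx}s_{\bx}=0$. So $\bv^\top\jet F(\bx)=0$ for all $F$ in the range $\mathcal F$ of $A^{1/2}$. It follows that
\begin{equation}\label{eq:wronskian}
\det\big[\bx^\alpha\partial^\alpha F_l(\bx)\big]_{|\alpha|\le r,\ l\le K}=0\quad\text{on }\cC_b,
\qquad\text{for all }F_1,\dots,F_K\in\mathcal F .
\end{equation}

Order the multi-indices by degree, and lexicographically within each degree. This order is compatible with addition. For $F\ne0$, let $k(F)$ be the least exponent in the Taylor series of $F$ at the origin. Let $\mathcal E=\{k(F):F\in\mathcal F\setminus\{0\}\}$. We have $\bx^\alpha\partial^\alpha\bx^k=(k)_\alpha\bx^k$, where the products of falling factorials $(k)_\alpha$, $|\alpha|\le r$, form a basis of the polynomials in $k$ of degree at most $r$.

For nonzero $F_l$, the coefficient of $\bx^{k(F_1)+\dots+k(F_K)}$ in \eqref{eq:wronskian} is $\det[(k(F_l))_\alpha]$ times the product of the least Taylor coefficients of the $F_l$. All the determinants $\det[(k(F_l))_\alpha]$ therefore vanish. So the vectors $((k)_\alpha)_\alpha$, $k\in\mathcal E$, do not span $\R^K$. In other words, a nonzero polynomial of degree at most $r$ vanishes on $\mathcal E$. By the Schwartz--Zippel bound, $\mathcal E$ has at most $rq^{d-1}$ points in $\{0,\dots,q-1\}^d$.

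Let $\mathcal U$ be the set of $u\in\cP$ for which the Taylor coefficients of $A^{1/2}u$ vanish at these exponents. It is a closed subspace of codimension at most $rq^{d-1}$. For $u\in\mathcal U$, the function $F=A^{1/2}u$ is zero or has $|k(F)|\ge q$. Taylor's formula then gives, on $\cC_b$,
\[
|F(\bx)|\le\frac{|\bx|^q}{q!}\|F\|_2\le\Big(\frac{e\sqrt d\,b}{2q}\Big)^q\|u\|_2\le2^{-q}\|u\|_2 .
\]
If $(u_l)$ is an orthonormal basis of $\mathcal U^\perp$, we obtain
\[
[\bH_A(\bx)]_{0,0}=\|A^{1/2}s_{\bx}\|_2^2\le4^{-q}+\sum_l\big[(A^{1/2}u_l)(\bx)\big]^2 .
\]
The integral of the right side over $\cC_b$ is at most $4^{-q}b^d+rq^{d-1}$. This contradicts \eqref{eq:b}.
\end{proof}

\begin{lemma}\label{lem:block}
There is a constant $C_*$ such that the following holds for every $\epsilon>0$ and all $t\ge t_0(\epsilon)$. Let $\cW\subset\cV^\perp$ have finite dimension at least $\epsilon t^{d_*}$. Suppose that $\|f\|_\rho^2\ge\nu\|f\|^2$ on $\cW$, where $\nu\ge e^{-2t}$. Then
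\[
\rho(\by)\bG(\by)\succeq t^{-C_*}\nu\bI
\]
on some ball of radius $t^{-C_*}$ contained in $\{|\by|\le2R\}$.
\end{lemma}
\begin{proof}
Let $(f_l)$ be a basis of $\cW$ that is orthonormal in $L^2(\rho)$. For every $\varphi\in\cH$,
\begin{equation}\label{eq:dual}
\sum_l\langle\varphi,f_l\rangle^2=\sup_{f\in\cW,\ \|f\|_\rho=1}\langle Q\varphi,f\rangle^2\le\nu^{-1}\|Q\varphi\|^2 .
\end{equation}
In particular $\sum_lf_l^2\le e^{2t}$. The measure with density $\rho\sum_lf_l^2$ thus has total mass $\dim\cW$, and mass at most one outside the ball $|\by|\le R$.

For fixed $b$ and large $t$, at most $(4R\Omega/b)^d$ cubes of a grid of side $b/\Omega$ meet this ball. One of them, $\cC$, has mass at least $8c_0\epsilon b^d$, where $c_0>0$ does not depend on $b$ or $\epsilon$. We take $b$ and $\omega$ from Lemma~\ref{lem:local} applied with $c_0\epsilon$. Let $\bz$ be the center of $\cC$, let $\chi$ be its window, and define
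\[
F_l(\bx)=\Omega^{-d/2}\,\Pi(\chi f_l)(\bz+\bx/\Omega)\in\cP,\qquad A=\sum_lF_l\otimes F_l .
\]
Since $\chi^2\le\rho$, we have $\|\sum_l\gamma_lF_l\|_2^2\le\sum_l\gamma_l^2$ for all real $\gamma_l$. Hence $0\preceq A\preceq I$. Also $\bH_A=\sum_l\jet F_l\,(\jet F_l)^\top$. By \eqref{eq:high} and \eqref{eq:dual},
\begin{equation}\label{eq:rem}
\sum_l|\jet(\chi f_l-\Pi(\chi f_l))(\by)|^2\le Ke^{-2t}\qquad\text{for all }\by .
\end{equation}
For large $t$, \eqref{eq:window} gives $\chi^2\ge\rho/2$ on $\cC$. Together with \eqref{eq:rem}, this yields
\[
\int_{\cC_b}[\bH_A]_{0,0}=\int_{\cC}\sum_l[\Pi(\chi f_l)]^2\ge2c_0\epsilon b^d-Ke^{-2t}\ge c_0\epsilon b^d .
\]

By Lemma~\ref{lem:local} and the Lipschitz property, $\bH_A\succeq(\omega/2)\bI$ on a ball centered in $\cC_b$ whose radius does not depend on $t$ or $\cW$. For large $t$, its image under $\bx\mapsto\bz+\bx/\Omega$ has radius at least $t^{-C}$. The image lies in $\{|\by|\le2R\}$ and within distance one of $\bz$. Since $\Omega\ge1$, undoing the scaling preserves the lower bound. Using \eqref{eq:rem} again, we find on the image that
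\[
\sum_l\big[\bv^\top\jet(\chi f_l)(\by)\big]^2\ge\frac\omega4|\bv|^2\qquad\text{for all }\bv\in\R^K .
\]
For large $t$ we have $\omega/4\ge1/t$. Then \eqref{eq:leibniz}, \eqref{eq:window} and \eqref{eq:dual}, with $\varphi=\sum_\alpha v_\alpha\kappa^\alpha_{\by}$, give
\[
t^{-C}|\bv|^2\le\rho(\by)\sum_l\big[\bv^\top\jet f_l(\by)\big]^2\le\nu^{-1}\rho(\by)\,\bv^\top\bG(\by)\bv .\qedhere
\]
\end{proof}

\subsection{Analysis of the selection rule}

\begin{lemma}\label{lem:greedy}
Fix $\tau>0$ and a function $h=o(t)$. Suppose that:
\begin{enumerate}
\item[(i)] $e^{-h}\rho\le w\le e^h\rho$ on $\cY$;
\item[(ii)] $\cY$ meets every ball of radius $t^{-C_*}$ in $\{|\by|\le2R\}$ on which $\rho\ge t^{-C_*}e^{-2t}$;
\item[(iii)] $M_1\ge n(t)/K$ and $M_2\ge\tau n(t)/K$.
\end{enumerate}
Then the final dictionary satisfies $E:=\sup_{\by\in\cY}\rho(\by)\tr\bG(\by)\le e^{-2t+o(t)}$, uniformly in $\cY$, $w$, $M_1$ and $M_2$.
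\end{lemma}
\begin{proof}
Fix $\epsilon\in(0,1/2)$. Put $n=n(t)$, $s=\lceil\epsilon n\rceil$ and $M'=\lfloor(n-s)/K\rfloor\le M_1$.

Before determinant step $p\le M'$, the dictionary space $\cV$ has dimension at most $K(p-1)$. Therefore
\[
\cW=\cV^\perp\cap\operatorname{span}\{e_1,\dots,e_{Kp+s}\}
\]
has dimension at least $s$, and $s\ge c\epsilon t^{d_*}$ by Lemma~\ref{lem:basic}(a). Lemma~\ref{lem:block} applies with $\nu=\nu_{Kp+s}\ge e^{-2t}$. Since $[\bG]_{0,0}\le1$, the resulting ball has $\rho\ge t^{-C_*}e^{-2t}$, so it contains a candidate. By (i) and the greedy choice,
\[
\det\{e^{2t}\rho(\bc_p)\bG(\bc_p)\}\ge\big(e^{-2h}t^{-C_*}z_{Kp+s}\big)^K .
\]
By the Schur complement formula, the product of the left sides over $p\le M'$ is the Gram determinant of the $KM'$ weighted atoms at $\bc_1,\dots,\bc_{M'}$. The sequence $z_k$ is nonincreasing, lies in $[1,e^{2t}]$, and equals one for $k>n$. Since $K(M'+1)+s>n$,
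\[
\prod_{p=1}^{M'}z_{Kp+s}^K\ge\prod_{k>K+s}z_k\ge e^{-2t(K+s)}Z .
\]

Now consider the first $q=\lceil\tau n/K\rceil$ trace steps. Residuals decrease as the dictionary grows. Each of these steps therefore selects a center with a weighted atom at squared distance at least $e^{2t-2h}E/K$ from the current $\cV$. Append this one atom to the family of $KM'$ atoms. The earlier members of the family lie in the current $\cV$, so the Gram determinant is multiplied by at least $e^{2t-2h}E/K$. Comparing with Lemma~\ref{lem:basic}(b), we obtain
\[
\big(e^{-2h}t^{-C}\big)^{n+q}\,e^{-2t(K+s)}\,Z\,(e^{2t}E)^q\le t^{C(n+q)}Z .
\]
The factor $Z$ cancels. Since $n/q\le K/\tau$ and $n\to\infty$,
\[
\log(e^{2t}E)\le\Big(1+\frac K\tau\Big)(2h+C\log t)+\frac{2t(K+s)}q\le\Big(\frac{2K\epsilon}\tau+o(1)\Big)t .
\]
The rule does not depend on $\epsilon$, which can be taken arbitrarily small.
\end{proof}

\subsection{End of the proof}

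(a) The a priori rule satisfies the hypotheses of Lemma~\ref{lem:greedy} with $h=0$. Since $\tr\bG\le C$,
\[
\delta^2\le\int\rho\tr\bG\le CR^dE+Ce^{-2t}\le e^{-2t+o(t)} .
\]
The dictionary is deterministic, so $\E\{\delta_i^2\}=\delta^2$ under any dependence. Theorem~\ref{th:stable}(b) and the Cauchy--Schwarz inequality conclude.

(b) We apply Lemma~\ref{lem:greedy} at $t'=t-\sqrt t$. Condition (iii) holds because $n(t')\le n(t)$.

With probability tending to one, all samples lie in a ball of radius $C\sqrt{\log i}$. This ball meets $O((\log i)^{d/2})$ cells of the integer grid. Let $u=e^{\sqrt{\log i}}$, and consider a cell with probability $\pi$ that holds $X$ samples. Markov's inequality gives $\Pr\{X>ui\pi\}\le1/u$. The event $1\le X<i\pi/u$ requires $i\pi>u$, and then has probability at most $4/u$ by Chebyshev's inequality. With probability tending to one, every occupied cell therefore has $\pi/u\le X/i\le u\pi$. The oscillation of $\log\rho$ on such a cell is $O(\sqrt{\log i})$. So (i) holds with $h=O(\sqrt{\log i})$.

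For (ii), use a grid of side $(t')^{-C_*}/(2\sqrt d)$. Each ball in (ii) contains a cube of this grid, and only $t^{O(1)}$ cubes can arise. Since $e^{2t}\le i$, each has probability at least $t^{-O(1)}e^{2\sqrt t}/i$. The probability that one of them is empty is at most $t^{O(1)}\exp(-t^{-O(1)}e^{2\sqrt t})$, which tends to zero.

On these events,
\[
\delta_i^2\le\frac1i\sum_{p}\tr\bG(\by(p))\le e^hE\sum_p\frac1{i\,w(\by(p))} .
\]
The last sum is the number of occupied cells. Hence $\delta_i^2\le i^{-2\beta+o(1)}$, and Theorem~\ref{th:stable}(b) concludes. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{a:lower}

\subsection{Distance between the batch and population solutions}

By \eqref{eq:fourier}, every $f\in\cH$ vanishes at infinity. A nonzero $f$ thus cannot be constant along a coordinate. Since $\rho>0$, it has $\Delta_m(f)>0$ for all $m$.

Let $T_{m,i}=\frac1i\sum_p\sum_{j\in\cI_m}\partial_j\kappa_{\by(p)}\otimes\partial_j\kappa_{\by(p)}$, and let $T_m$ be its mean. With $0/0=0$, the vectors
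\[
\zeta_i(f)=\sum_m\frac{T_{m,i}f}{\Delta_{m,i}(f)},\qquad \zeta(f)=\sum_m\frac{T_mf}{\Delta_m(f)}
\]
are subgradients at $f$ of $\sum_m\Delta_{m,i}$ and $\sum_m\Delta_m$. Each summand has norm at most $\kappa_1$. If $f^\circ\ne0$, it is characterized by
\begin{equation}\label{eq:opt}
\E\{[f^\circ(\by)-y_0]\kappa_{\by}\}+\lambda f^\circ+\eta\zeta(f^\circ)=0 .
\end{equation}
For fixed $f\ne0$, omitting the argument of $\Delta$,
\[
\Big\|\frac{T_{m,i}f}{\Delta_{m,i}}-\frac{T_mf}{\Delta_m}\Big\|
\le\frac{\|(T_{m,i}-T_m)f\|+\kappa_1|\Delta_{m,i}-\Delta_m|}{\Delta_m},
\qquad
|\Delta_{m,i}-\Delta_m|\le\frac{\|f\|\,\|(T_{m,i}-T_m)f\|}{\Delta_m}.
\]
For i.i.d.\ data, $(T_{m,i}-T_m)f$ is an average of independent, centered, bounded vectors. So, if $f^\circ\neq0$,
\begin{equation}\label{eq:zeta}
\E\|\zeta_i(f^\circ)-\zeta(f^\circ)\|^2\le C/i .
\end{equation}
The vector $\frac1i\sum_p[f^\circ(\by(p))-y_0(p)]\kappa_{\by(p)}+\lambda f^\circ+\eta\zeta_i(f^\circ)$ is a subgradient of $J_i$ at $f^\circ$. By \eqref{eq:opt} and \eqref{eq:zeta}, its second moment is at most $C/i$. Strong convexity gives
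\begin{equation}\label{eq:batch}
\E\|f_i^*-f^\circ\|^2\le C/i .
\end{equation}
These constants depend on the responses only through upper bounds on $\E\{y_0^2\}$, $\|f^\circ\|$ and $1/\min_m\Delta_m(f^\circ)$.

\subsection{Construction of the model}

Let $n=n(t)$. We have $\sum_{k\le n}\|Qe_k\|^2\ge n-\dim\cV\ge\tau n$. So some deterministic $k\le n$ has $\E\|Qe_k\|^2\ge\tau$, and hence $\Pr\{\|Qe_k\|^2\ge\tau/2\}\ge\tau/2$. Put $f_\pm=e_1\pm e^{-t}e_k$. Since $\|Qf_+\|+\|Qf_-\|\ge2e^{-t}\|Qe_k\|$, one of these two functions, say $f$, satisfies
\begin{equation}\label{eq:far}
\Pr\big\{\|Qf\|\ge\sqrt{\tau/2}\,e^{-t}\big\}\ge\tau/4 .
\end{equation}
For large $t$, we have $\|f\|\le2$ and $\Delta_m(f)\ge\Delta_m(e_1)/2>0$. Define
\[
g=f+\lambda T^{-1}f-\eta\sum_m\frac1{\Delta_m(f)}\sum_{j\in\cI_m}\big(\partial_j^2f+\partial_jf\,\partial_j\log\rho\big).
\]
Since $\nu_k\ge e^{-2t}$, we have $\|T^{-1}f\|_\rho\le\nu_1^{-1/2}+1$. The derivatives of $f$ are bounded and $\nabla\log\rho$ grows at most linearly. Hence $\|g\|_\rho\le Y$, with $Y$ independent of $t$ and $k$. Integration by parts gives, for every $\varphi\in\cH$,
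\[
\langle g-f,\varphi\rangle_\rho=\lambda\langle f,\varphi\rangle+\eta\langle\zeta(f),\varphi\rangle .
\]
This is \eqref{eq:opt}, so $f^\circ=f$ for this model. The law of $\cV$ does not depend on the model, so \eqref{eq:far} remains valid. By \eqref{eq:batch} and Markov's inequality, $\|f_i^*-f\|>\sqrt{\tau/8}\,e^{-t}$ has probability at most $\tau/8$ once $i\ge Ce^{2t}/\tau^2$. Combining this with \eqref{eq:far} proves the theorem. \qed

\section{Proof of Theorem~\ref{th:online}}\label{a:online}

Update \eqref{eq:update} reads $\hat f_{i+1}=\hat f_i-\mu_iPg_i(\hat f_i)$, where
\[
g_i(f)=[f(\by(i))-y_0(i)]\kappa_{\by(i)}+\lambda f+\eta\zeta_i(f).
\]
Put $v_i=\hat f_i-f^\circ$ and $D_i=\MSD(i)$. Then
\begin{equation}\label{eq:expand}
D_{i+1}\le D_i-2\mu_i\E\langle g_i(\hat f_i),v_i\rangle+2\mu_i\E\langle Qg_i(\hat f_i),v_i\rangle+\mu_i^2\E\|g_i(\hat f_i)\|^2 .
\end{equation}
We bound the three expectations separately.

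For every realization, $g_i$ is a subgradient map of a $\lambda$-strongly convex function. The $i$-th pair is independent of $v_i$. By \eqref{eq:opt} and \eqref{eq:zeta},
\[
\E\langle g_i(\hat f_i),v_i\rangle\ge\lambda D_i+\E\langle g_i(f^\circ),v_i\rangle
=\lambda D_i+\eta\E\langle\zeta_i(f^\circ)-\zeta(f^\circ),v_i\rangle\ge\lambda D_i-C\sqrt{D_i/i}.
\]
No independence between $\zeta_i$ and $v_i$ is used here.

The Cauchy--Schwarz inequality gives $\|Q\zeta_i(f)\|\le\sqrt N\delta_i$ and $\|Q\zeta(f)\|\le\sqrt N\delta$ for all $f$. Applying $Q$ to \eqref{eq:opt} then gives $\|Qf^\circ\|\le C\delta$. Since $Q\hat f_i=0$ and $\E\{\delta_i^2\}=\delta^2$,
\[
|\E\langle Qg_i(\hat f_i),v_i\rangle|\le\|Qf^\circ\|\,\E\|Qg_i(\hat f_i)\|\le C\delta^2\big(1+\sqrt{D_i}\big).
\]

Finally, $\|\kappa_{\by}\|=1$ and $\zeta_i$ is bounded, so $\E\|g_i(\hat f_i)\|^2\le2(1+\lambda)^2D_i+C$.

Insert these bounds in \eqref{eq:expand}. Use $\mu_i\le\lambda/[4(1+\lambda)^2]$, the bound $\delta^2\le1+\kappa_1^2$, and Young's inequality on the terms in $\sqrt{D_i}$. This yields
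\[
D_{i+1}\le(1-\lambda\mu_i)D_i+C\mu_i\big(\mu_i+1/i+\delta^2\big),
\]
and (a) follows. For (b), put $D_i'=D_i-C\delta^2/\lambda$ and $j=i+i_0$. Then $D'_{i+1}\le(1-2/j)D_i'+C'/j^2$. If $D_i'\le B/j$ with $B\ge C'$, then $D'_{i+1}\le B(j-1)/j^2\le B/(j+1)$. Induction with $B=\max\{C',(1+i_0)\|f^\circ\|^2\}$ completes the proof. \qed

\end{document}
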